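# THE EXACT ESCAPE THRESHOLD FOR BERNOULLI AND SUBGAUSSIAN NULL-SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for $\ell_1$ optimization come down to showing that a null-space avoids a subset $T$ of the unit sphere. By Gordon's theorem, a uniformly random subspace of codimension $m$ in $\mathbf R^n$ is likely to do so when the Gaussian width of $T$ is somewhat below $\sqrt m$. We determine the corresponding critical width, in the worst case over $T$, for the span of $n-m$ vectors with i.i.d. centered subgaussian entries. We find it up to a factor $1+o(1)$, with $m\to\infty$ at any rate, as a one-parameter minimum that depends on the law of the entries. For Bernoulli ($\pm1$) entries it equals $\min\{\sqrt m,\sqrt{2n/\pi}\}$. As consequences, these null-spaces have the weak $\ell_1$ threshold $2k\log(n/k)$ for every sparsity $k=o(n)$, and they satisfy the optimal Garnaev–Gluskin inequality in every codimension with probability $1-Ce^{-cm}$.

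**Index Terms:** compressed sensing, $\ell_1$-optimization, Bernoulli null-space, escape through a mesh

## 1. INTRODUCTION

A $k$-sparse vector $x\in\mathbf R^n$ is to be recovered from $Ax$, where $A$ has $m<n$ rows. The standard method is to solve

$$\min\|\hat x\|_1\quad\text{subject to}\quad A\hat x=Ax. \tag{1}$$

For suitable random matrices this succeeds with $k$ proportional to $n$ [7, 10]. Success depends only on the null-space of $A$. Stojnic [22] therefore drew a *basis of the null-space* at random, with i.i.d. Gaussian or Bernoulli entries. A union bound over extreme rays gave him threshold estimates in both cases, weaker in the Bernoulli case.

The Gaussian case was afterwards treated through Gordon's escape theorem [12], see [23, 8, 1] and the earlier paper [21]. Write $w(T)=E\sup_{t\in T}\langle g,t\rangle$, with $g$ standard Gaussian. The theorem says that a Gaussian null-space of codimension $m$ misses $T\subset S^{n-1}$ with overwhelming probability if $w(T)\le(1-\epsilon)\sqrt m$. Since $T$ is arbitrary, this one statement gives weak and strong thresholds, for general and non-negative signals, and for other convex programs. We find its exact counterpart for the other null-spaces.

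Throughout, $\xi$ is a fixed subgaussian variable with mean 0 and variance 1. The $n\times(n-m)$ matrix $Z$ has i.i.d. copies of $\xi$ as entries, and $V$ is its column span. Let $\gamma$ denote a standard normal variable. For a square-integrable $X$, let $\rho(X)$ be the maximum of $E[X\gamma']$ over all couplings of $X$ with a standard normal $\gamma'$. For $0\le b\le1$ put $a=\sqrt{1-b^2}$ and $X_b=a\xi+b\gamma$, with $\gamma$ independent of $\xi$. Define

$$\omega(\alpha)=\min_{0\le b\le1}\cos\Big(\arccos\rho(X_b)+\arcsin\big(b\sqrt{1-\alpha}\big)\Big). \tag{2}$$

We prove that for all $1\le m<n$ and all $T\subset S^{n-1}$,

$$w(T)\le(1-\epsilon)\,\omega(m/n)\sqrt n\quad\Longrightarrow\quad P(V\cap T\ne\emptyset)\le Ce^{-cm}, \tag{3}$$

where $c,C>0$ depend only on $\xi$ and $\epsilon$ (Theorem 3). The function $\omega$ cannot be increased at any point (Theorem 4). For Bernoulli entries, $\omega(\alpha)^2=\min\{\alpha,2/\pi\}$ (Theorem 5). So Gordon's threshold holds for Bernoulli null-spaces up to codimension $2n/\pi$, and no further.

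Most earlier work concerns matrices $A$ whose own entries or rows are independent. For these, [15] gives escape up to a constant factor, and [3] gives universality of the weak $\ell_1$ threshold. Closest to our result is the theorem of Oymak and Tropp [18], which gives Gordon's threshold for such kernels with an additive error $o(n)$ in $m$. By polarity it also covers the span $V$ when $T$ is spherically convex. It does not reach $V$ for non-convex sets, such as those that define strong thresholds, and it says nothing when $m=o(n)$.

For the span itself, it was shown in [14] that $V$ is an almost Euclidean section of $\ell_1^n$, with distortion exponential in $n/m$. Polynomial bounds followed in [20, 2]. The bound of [2] is $(n/m)^{5/2}$ up to a logarithm, for $m\gtrsim n^{5/6}\log n$. From (3) we obtain the optimal order $\sqrt{(n/m)\log(en/m)}$ of [11] for all $m$.

## 2. NULL-SPACE CHARACTERIZATIONS

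Let $x$ have support $\Lambda$ with $|\Lambda|=k\ge1$. Let $t^*$ be the decreasing rearrangement of $(|t_i|)$. Put

$$T_x=\Big\{t\in S^{n-1}:\sum_{i\in\Lambda}\operatorname{sign}(x_i)t_i+\sum_{i\notin\Lambda}|t_i|\le0\Big\},\qquad T_k=\Big\{t\in S^{n-1}:\sum_{i\le k}t_i^*\ge\sum_{i>k}t_i^*\Big\}.$$

The following is standard (see [22, 23]).

**Theorem 1 (Recovery as escape)** *Let $\ker A=V$. Then $x$ is the unique solution of (1) if and only if $V\cap T_x=\emptyset$. This holds for all $k$-sparse $x$ if and only if $V\cap T_k=\emptyset$.*

**Proof 1** The expression defining $T_x$ is the directional derivative of the convex function $\|\cdot\|_1$ at $x$. The set $T_k$ is the union of the sets $T_x$. ∎

We need three known width estimates. First,

$$w(T_x)^2=(2+o(1))\,k\log(n/k)\qquad\text{if }k/n\to0. \tag{4}$$

The upper bound is in [8]. For the lower bound, normalize the vector equal to $-\operatorname{sign}(x_i)$ on $\Lambda$ and to $\operatorname{sign}(g_i)/L$ at the $Lk$ largest $|g_i|$ off $\Lambda$, with $L$ a large constant.

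Second, if $k/n\to\beta\in(0,1)$ and $P(|\gamma|\ge q)=\beta$, then, as in [23],

$$\limsup\frac{w(T_k)^2}{n}\le\psi(\beta):=\min_{\tau\ge0}E\big[(|\gamma|+\tau)^2\mathbf 1_{|\gamma|\ge q}+(|\gamma|-\tau)_+^2\mathbf 1_{|\gamma|<q}\big]. \tag{5}$$

This follows by adding $\tau(\sum_{i\le k}t_i^*-\sum_{i>k}t_i^*)$ to $\sum g_i^*t_i^*$ and applying Cauchy–Schwarz.

Third, for $1\le k\le n$ (see [24]),

$$w\big(\{t\in S^{n-1}:\|t\|_1\le2\sqrt k\}\big)^2\le Ck\log(en/k). \tag{6}$$

The set in (6) contains $T_k$.

## 3. PROBABILISTIC ANALYSIS

We write $|\cdot|$ for the Euclidean norm and $W_2$ for the quadratic Wasserstein distance. The letters $G,g,h$ denote independent standard Gaussian matrices and vectors. Constants $c,C$ depend on $\xi$ and on the tolerances fixed in each argument, but never on dimensions or sets. Bounded dimensions are absorbed into $C$, and $T$ may be assumed closed.

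We use Gaussian concentration, Bernstein's inequality (also for martingales), and the following facts. The first three are in [24].

* *Sudakov.* A set $T$ has a $\delta$-net of logarithmic size at most $Cw(T)^2/\delta^2$.
* *Hanson–Wright.* If $z$ is a column of $Z$ and $P$ is an orthogonal projection of rank $\ell$, then $\big||Pz|^2-\ell\big|\le\delta\ell$ with probability at least $1-2e^{-c\ell\min(\delta,\delta^2)}$.
* A $p\times q$ matrix with independent standardized subgaussian entries has norm at most $\sqrt q+C(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.
* *Gordon [12].* Let $v_p,u_q,c_{pq}$ depend continuously on indices in compact sets. Then for every $t$,

$$P\Big(\min_p\max_q\,[\langle u_q,Gv_p\rangle+c_{pq}]<t\Big)\le2P\Big(\min_p\max_q\,[|v_p|\langle g,u_q\rangle+|u_q|\langle h,v_p\rangle+c_{pq}]<t\Big). \tag{7}$$

Put $R_b=\rho(X_b)=\cos\theta_b$ and $\varphi_b=\arcsin(b\sqrt{1-\alpha})$, so that $\omega(\alpha)=\min_b\cos(\theta_b+\varphi_b)$. Note that $\rho$ is 1-Lipschitz for $W_2$.

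**Lemma 1 (The function $\omega$)**

*(a) $\omega$ is continuous and nondecreasing, and $0<\omega(\alpha)\le\min\{\sqrt\alpha,\rho(\xi)\}$ for $0<\alpha\le1$. Also $\omega(1)=\rho(\xi)$.*

*(b) If $\xi_j$ are independent copies of $\xi$ and $\sum a_j^2+b^2=1$, then $\rho(\sum a_j\xi_j+b\gamma)\ge R_b$.*

*(c) $\omega(\alpha)=\sqrt\alpha$ if and only if $\alpha\le\alpha_\xi$, where*

$$\alpha_\xi=\inf_{0\le b<1}\frac{(R_b-b)^2}{(R_b-b)^2+1-R_b^2}>0.$$

**Proof** (a) Let $\gamma_0$ be optimally coupled with $\xi$, independently of $\gamma$. Testing $X_b$ against the normalization of $a\rho(\xi)\gamma_0+b\gamma$ gives $R_b^2\ge a^2\rho(\xi)^2+b^2$. Hence $R_b\ge\rho(\xi)>0$, and $R_b>b$ for $b<1$. It follows that $\theta_b+\varphi_b<\pi/2$. The upper bounds come from $b=1$ and $b=0$.

(b) We may assume $a>0$. The variable has the law of $\sum_j(a_j/a)X_b^{(j)}$, with independent copies of $X_b$. Couple each copy optimally with its own Gaussian, and take the same linear combination of these Gaussians.

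(c) The condition $\theta_b+\varphi_b\le\varphi_1$ means $\sin(\varphi_1-\theta_b)\ge b\sqrt{1-\alpha}$. Equivalently, $(1-\alpha)(R_b-b)^2\ge\alpha(1-R_b^2)$, which gives the formula.

For positivity we use the inequality $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ of [19], with $\mu$ standard Gaussian. In terms of the Hermite polynomials $\mathrm{He}_j$ it reads

$$2(1-R_b)=W_2(X_b,\gamma)^2\le4\sum_{j\ge3}\frac{a^{2j}\,(E\,\mathrm{He}_j(\xi))^2}{j\cdot j!}. \tag{8}$$

Since $E\,\mathrm{He}_j(\xi)=E(\xi+i\gamma)^j$, we have $(E\,\mathrm{He}_j(\xi))^2\le C^jj!$. So $1-R_b=O(a^6)$ as $b\to1$, while $1-b\ge a^2/2$. The ratio defining $\alpha_\xi$ therefore tends to 1 as $b\to1$. It is continuous and positive on $[0,1)$. ∎

### 3.1. Comparison with a Gaussian matrix

The next lemma is an exponential-moment form of the smoothing and replacement method of [9, 18].

**Lemma 2 (Comparison)** *Given $\epsilon\in(0,1)$ and $L\ge1$, there is $\eta>0$ with the following property. Let $N\le M$. Let $Z$ be $n\times N$ with i.i.d. entries distributed as $\xi$, and let $Q$ be $M\times n$ with $\|Q\|\le1$. Let $u$ and $(v,y)$ range over nonempty sets on which $|u|,|v|\le1$ and $|y|\le L\sqrt M$. Let $F(Z)$ be either*

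$$\inf_{(v,y)}\sup_u\,\langle u,QZv-y\rangle\qquad\text{or}\qquad\inf_u\sup_{(v,y)}\,\langle u,QZv-y\rangle.$$

*Suppose that every $Q^Tuv^T$ is within Frobenius distance $\eta$ of a matrix with entries bounded by $\eta/\sqrt M$. Then $P(|F(Z)-F(G)|>\epsilon\sqrt M)\le Ce^{-cM}$.*

**Proof** Outside probability $Ce^{-M}$, both $\|QZ\|$ and $\|QG\|$ are at most $C\sqrt M$. Pass to fine nets of the two index sets, of size at most $e^{L'M}$ with $L'=L'(\epsilon,L)\ge1$. Then clip the entries of each $Q^Tuv^T$ at $\pm\eta/\sqrt M$. By a subgaussian union bound, clipping changes the value by at most $C\eta\sqrt{L'M}$.

So for small $\eta$, outside probability $Ce^{-M}$, the values of $F$ at $Z$ and at $G$ are within $\epsilon\sqrt M/8$ of those of

$$F_1(x)=\min_p\max_q\ell_{pq}(x),\qquad\ell_{pq}(x)=\langle d_{pq},x\rangle+c_{pq},\quad|d_{pq}|\le1,\quad\|d_{pq}\|_\infty\le\eta/\sqrt M,$$

where $x\in\mathbf R^{nN}$. Put $B=8L'/\epsilon$ and $\tau=B\sqrt M$, and assume $B\eta\le1$. The function

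$$F_2=-\tau^{-1}\log\sum_p\Big(\sum_qe^{\tau\ell_{pq}}\Big)^{-1}$$

is 1-Lipschitz and within $\epsilon\sqrt M/8$ of $F_1$. Its gradient is $\sum\pi_{pq}d_{pq}$, where the probability $\pi_{pq}(x)$ is the product of the outer and inner Gibbs weights.

Let $D_i=\sum\pi_{pq}d_{pq,i}^2$, so that $\sum_iD_i\le1$. Let $\Psi=\exp(\lambda\sqrt MF_2)$ with $\lambda=\pm\epsilon/4$. Differentiation and Hölder's inequality give $|\partial_i^jF_2|\le C\tau^{j-1}\sum\pi_{pq}|d_{pq,i}|^j$ for $j\le3$. Hence

$$|\partial_i^3\Psi|\le CB^3\eta M\,\Psi D_i.$$

Moreover, moving $x_i$ by $r$ changes $\Psi D_i$ by a factor of at most $e^{C|r|}$.

Set $x(t)=\sqrt tZ+\sqrt{1-t}\,G$. In $\frac d{dt}E\Psi(x(t))=\sum_iE[\dot x_i\,\partial_i\Psi]$, expand $\partial_i\Psi$ about $x_i=0$. The constant and linear terms vanish, because $E\dot x_i=E\dot x_ix_i=0$. The $i$-th remainder is at most $CB^3\eta M(t(1-t))^{-1/2}E[\Psi D_i|_{x_i=0}]$. By independence of $x_i$ from the other coordinates, $E[\Psi D_i|_{x_i=0}]\le CE[\Psi D_i]$. Summing over $i$ and integrating in $t$ gives

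$$E\Psi(Z)\le e^{CB^3\eta M}E\Psi(G)\le\exp\big(CB^3\eta M+\lambda\sqrt M\,EF_2(G)+\lambda^2M/2\big).$$

For small $\eta$, Markov's inequality puts both $F_2(Z)$ and $F_2(G)$ within $\epsilon\sqrt M/4$ of $EF_2(G)$, outside probability $Ce^{-cM}$. ∎

### 3.2. Small codimension

When $m=o(n)$, the error of Lemma 2 with $M=n$ is far too large. We first reduce the ambient dimension to a multiple of $m$, one column at a time, and show that the rescaled width of $T$ survives this reduction.

Name the columns of $Z$ as $z_n,z_{n-1},\dots,z_{m+1}$, and continue the sequence with independent copies. Put $H_n=\mathbf R^n$. Given the $\ell$-dimensional space $H_\ell$ with orthogonal projection $P_\ell$, define

$$y_\ell=P_\ell z_\ell,\qquad e_\ell=y_\ell/|y_\ell|,\qquad H_{\ell-1}=H_\ell\cap e_\ell^\perp.$$

If $y_\ell=0$, take any unit vector of $H_\ell$ as $e_\ell$. Then $z_j\perp H_\ell$ for $j>\ell$. Hanson–Wright gives $|y_\ell|^2\ge\ell/2$ outside probability $2e^{-c\ell}$. In particular $Z$ has full rank outside probability $Ce^{-cm}$. It also follows that, conditionally on $H_\ell$, every fixed unit vector $v$ satisfies

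$$E|\langle e_\ell,v\rangle|^p\le C\ell^{-p/2},\qquad1\le p\le8. \tag{9}$$

**Lemma 3 (Widths are preserved)** *Fix $\delta\in(0,1)$. For every bounded $T\subset\mathbf R^n$ and $1\le\ell\le n$, the variable $w_\ell=\sqrt{n/\ell}\;w(P_\ell T)$ satisfies*

$$P\big(w_\ell>(1+\delta)w(T)\big)\le Ce^{-c\ell},\qquad P\big(w_\ell<(1-\delta)w(T)\big)\le C\ell^{-1/2}.$$

**Proof** Write $w(P_{\ell-1}T)=(1-\Delta_\ell)w(P_\ell T)$ with $0\le\Delta_\ell\le1$. If the width is already zero, set $\Delta_\ell=1/(2\ell)$. We claim that, conditionally on the past,

$$E\Delta_\ell=\frac1{2\ell}+O(\ell^{-3/2}),\qquad E\Delta_\ell^2=O(\ell^{-2}). \tag{10}$$

Identify $H_\ell$ with $\mathbf R^\ell$ and drop the index from $e_\ell$ and $y_\ell$. Translate $P_\ell T$ so that it contains 0. Let $f$ be its support function and $w=Ef(g)$. Each point $t$ of the set satisfies $w\ge E\langle g,t\rangle_+$, so $f$ is $\sqrt{2\pi}\,w$-Lipschitz.

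Let $A_j=E\nabla^jf(g)$, understood by integration by parts, be the Hermite coefficient tensors of $f$. Write $A_j[v]=\langle A_j,v^{\otimes j}\rangle$. In Hilbert–Schmidt norm, $\sum_{j\ge1}\|A_j\|^2/(j-1)!=E|\nabla f|^2\le2\pi w^2$. Since $(2j-1)!/(2^jj!)^2=O(j^{-3/2})$, Cauchy–Schwarz gives

$$\sum_{j\ge1}\frac{\|A_{2j}\|}{2^jj!}\le Cw. \tag{11}$$

For $0\le t<1$, the density of $N(0,1-t)$ relative to $N(0,1)$ is $\sum_j(-t/2)^j\mathrm{He}_{2j}/j!$. Use this in the direction $e$ and let $t\uparrow1$, which (11) permits. We obtain

$$w\Delta_\ell=\sum_{j\ge1}\frac{(-1)^{j-1}}{2^jj!}A_{2j}[e]. \tag{12}$$

If $e'$ is an independent copy of $e$, then $\|Ee^{\otimes j}\|^2=E\langle e,e'\rangle^j$. So (9) yields

$$|EA_{2j}[e]|\le\|A_{2j}\|\,(E\langle e,e'\rangle^6)^{1/2}\le C\|A_{2j}\|\,\ell^{-3/2}\qquad(j\ge3),$$

$$E\,A_{2j}[e]^2\le\|A_{2j}\|^2(E\langle e,e'\rangle^8)^{1/2}\le C\|A_{2j}\|^2\ell^{-2}\qquad(j\ge2).$$

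Differentiating $Ef(\sqrt tg)=\sqrt t\,w$ once and twice at $t=1$ gives $\operatorname{tr}A_2=w$ and $\sum_{i,j}(A_4)_{iijj}=-w$. By convexity $A_2$ is positive semidefinite, so (9) gives $E\,A_2[e]^2\le Cw^2\ell^{-2}$. Together with (11) and (12), this proves the second part of (10).

For the first part it remains to treat $j=1,2$. We have

$$A_{2j}[e]-\ell^{-j}A_{2j}[y]=A_{2j}[e]\big(1-(|y|^2/\ell)^j\big).$$

By Cauchy–Schwarz and Hanson–Wright, this has mean $O(w\ell^{-3/2})$. Now $EA_2[y]=w$. With $p_i$ the columns of $P_\ell$,

$$EA_4[y]=-3w+(E\xi^4-3)\sum_iA_4[p_i]=O(w\sqrt\ell),$$

because $\|\sum_ip_i^{\otimes4}\|^2=\sum_{i,j}(P_\ell)_{ij}^4\le\ell$. This proves (10).

Finally, $w_\ell=\Pi\,w(T)$ with $\Pi=\sqrt{n/\ell}\prod_{j>\ell}(1-\Delta_j)$. Let $\bar\Delta_j$ be the conditional mean of $\Delta_j$. Then $\log\Pi\le\sum_{j>\ell}(\bar\Delta_j-\Delta_j)+O(\ell^{-1/2})$. Since $\Delta_j\ge0$, the conditional mean of $e^{\lambda(\bar\Delta_j-\Delta_j)}$ is at most $e^{C\lambda^2/j^2}$ for all $\lambda\ge0$. Chernoff's bound gives the upper tail. For large $\ell$, (10) shows that $E\Pi$ and $E\Pi^2$ are both $1+O(\ell^{-1/2})$. Chebyshev's inequality gives the lower tail. ∎

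**Lemma 4 (Norms are preserved)** *For $\delta\in(0,1)$ there is an integer $K\ge2$ with the following property. Let $T\subset S^{n-1}$, $d\ge\max\{1,w(T)^2\}$ and $Kd\le M\le n$. Then, outside probability $Ce^{-cd}$, all $t\in T$ satisfy $\big|\sqrt{n/M}\,|P_Mt|-1\big|\le\delta$.*

**Proof** Let $\ell<\ell'\le2\ell$. Condition on $H_{\ell'}$ and fix $v\in H_{\ell'}$. When the $y_j$ are nonzero,

$$|P_\ell v|^2=|v|^2\prod_{\ell<j\le\ell'}\big(1-\zeta_j^2/|y_j|^2\big),\qquad\zeta_j=\langle z_j,P_jv/|P_jv|\rangle.$$

If $P_jv=0$, use any unit vector in defining $\zeta_j$. Conditionally on the past, $\zeta_j$ is subgaussian with variance 1. So for $0<\sigma\le1$, outside probability $C\ell e^{-c\sigma^2\ell}$, the quantities

$$\max_j\big||y_j|^2/j-1\big|,\qquad\max_j\zeta_j^2/\ell,\qquad\Big|\sum_j(\zeta_j^2-1)/j\Big|$$

are all below a small multiple of $\sigma$. Taking logarithms, outside the same probability,

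$$\big|\sqrt{\ell'/\ell}\,|P_\ell v|-|v|\big|\le\sigma|v|. \tag{13}$$

Put $M_i=\min\{2^iM,n\}$, $\Gamma_i=\sqrt{n/M_i}\,P_{M_i}$ and $\sigma_i=(d/M_i)^{1/4}$, stopping when $M_i=n$. By Lemma 3, $w(\Gamma_{i+1}T)\le2\sqrt d$ outside probability $Ce^{-cM_i}$. In that case $\Gamma_{i+1}T$ has a $C_1\sigma_i$-net of logarithmic size at most $C\sigma_i^2M_i/C_1^2$. For a large constant $C_1$, (13) with $\sigma=\sigma_i$ holds on the whole net outside probability $CM_ie^{-c\sqrt{dM_i}}$.

The map taking $\Gamma_{i+1}t$ to $\Gamma_it$ has norm at most $\sqrt2$. Therefore

$$\big||\Gamma_it|-|\Gamma_{i+1}t|\big|\le\sigma_i|\Gamma_{i+1}t|+C\sigma_i\qquad(t\in T).$$

The $\sigma_i$ sum to $O(K^{-1/4})$, and the exceptional probabilities sum to at most $Ce^{-cd}$. ∎

Lemma 4 also shows that the vectors of $H_M$ are spread out. Given $\eta>0$, apply it to the unit vectors with at most $\kappa n$ nonzero entries, with $d=C\kappa\log(e/\kappa)n$ and dimension $M'=\lceil Kd\rceil$. For small $\kappa$, all these vectors satisfy $|P_{M'}t|\le\eta$. If $M\le M'$, each unit $u\in H_M$ then has norm at most $\eta$ on its $\lfloor\kappa n\rfloor$ largest coordinates. Its other coordinates are at most $(\kappa n)^{-1/2}$. So if $M/n$ is small enough in terms of $\eta$, then outside probability $Ce^{-cn}$,

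$$\text{each unit }u\in H_M\text{ is within }\eta\text{ of a vector with entries bounded by }\eta/\sqrt M. \tag{14}$$

**Theorem 2 (Small codimension)** *Fix $\epsilon\in(0,1)$.*

*(a) There is $\alpha_0>0$ such that, if $m\le\alpha_0n$, $T\subset S^{n-1}$ and $w(T)\le(1-\epsilon)\sqrt m$, then $P(V\cap T\neq\emptyset)\le Ce^{-cm}$.*

*(b) Let $T$ be the intersection of $S^{n-1}$ with a closed convex cone, and suppose $d=w(T)^2\to\infty$ and $d/n\to0$. If $m\le(1-\epsilon)d$, then $P(V\cap T\ne\emptyset)\to1$.*

**Proof 2** Take $\delta=\epsilon/10$ and $K$ from Lemma 4. In (a) put $M=Km$. In (b) put $M=\lceil Kd\rceil$ and assume, by monotonicity, that $m=\lfloor(1-\epsilon)d\rfloor$.

Let the rows of $Q$ be an orthonormal basis of $H_M$. Let $Z'$ have columns $z_M,\dots,z_{m+1}$, which are independent of $Q$. Condition on $H_M$ satisfying (14), Lemma 4, and the relevant half of Lemma 3. Put $T'=\{Qt/|Qt|:t\in T\}$, and let $\mathcal K'$ consist of the nonnegative multiples of its points. Taking positive parts changes the expected suprema by at most 1, so

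$$\frac{w_M}{1+\delta}-1\le w(T')\le\frac{w_M+1}{1-\delta}.$$

We also have $\operatorname{dist}(g,\mathcal K')^2=|g|^2-(\sup_{T'}\langle g,t\rangle)_+^2$.

(a) For large $m$, $w(T')^2\le(1-\epsilon/2)m$. Choose $L$ so that $\|QZ'\|\le L\sqrt M$ outside probability $Ce^{-M}$. If this bound holds and $V$ meets $T$, then

$$F(Z')=\inf\{|QZ'v-y|:\ |v|=1,\ y\in\mathcal K',\ |y|\le L\sqrt M\}$$

vanishes. For Gaussian $Z'$, the min-max on the right of (7) is at least $\operatorname{dist}(g,\mathcal K')-|h|$, with $g\in\mathbf R^M$ and $h\in\mathbf R^{M-m}$. We have

$$\sqrt{M-(1-\epsilon/2)m}-\sqrt{M-m}\ge\frac{\epsilon}{4K}\sqrt M.$$

By concentration, $F(G)\ge\epsilon\sqrt M/(8K)$ outside probability $Ce^{-cm}$. Apply Lemma 2 with tolerance $\epsilon/(16K)$. Its hypothesis is supplied by (14), and this fixes $\alpha_0$.

(b) Now $\mathcal K'$ is a closed convex cone, and eventually $w(T')^2\ge(1-\epsilon/2)d$. Suppose that $Z$ has full rank and $V$ misses $T$. Then $\ker Q\subset V$, so the range $E$ of $QZ'$ has codimension $m$ and meets $\mathcal K'$ only at 0.

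If $\mathcal K'+E=\mathbf R^M$, then for $x\in\mathcal K'$ we can write $-x\in x'+E$ with $x'\in\mathcal K'$, which forces $x+x'=0$. Then $\mathcal K'$ is a subspace of dimension $m$, contradicting $w(T')^2>m$. Hence $\mathcal K'+E$ lies in a half-space. So some unit vector $u$ in the polar cone of $\mathcal K'$ is orthogonal to $E$, and

$$F(Z')=\inf_u\sup_{|v|=1}\langle u,QZ'v\rangle=0,$$

where $u$ ranges over the unit vectors of the polar cone.

For Gaussian $Z'$, apply (7) to the transpose. The min-max on the right is at least $|h|-\operatorname{dist}(-g,\mathcal K')$. With probability tending to 1, this is at least

$$\sqrt{M-m}-\sqrt{M-(1-\epsilon/2)d}-o(\sqrt M)\ge c\sqrt M.$$

Lemma 2 now shows that $P(F(Z')=0)\to0$. ∎

### 3.3. Proportional codimension

Let $\alpha=m/n\ge\alpha_0$, $N=n-m$ and $w(T)\le(1-\epsilon)\omega(\alpha)\sqrt n$. Let $\mathcal K$ consist of the nonnegative multiples of points of $T$. Choose $L$ so that $\|Z\|\le L\sqrt n$ outside probability $Ce^{-n}$, and let $\delta>0$ be small. The constants multiplying $\delta$ and $\sqrt\delta$ below do not depend on $\delta$.

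Suppose that $\|Z\|\le L\sqrt n$ and $Z\bar v=y\in\mathcal K$ with $|\bar v|=1$. As in [18], we separate the large coordinates:

$$J=\{j:|\bar v_j|>n^{-1/3}\},\qquad I=\{i:|y_i|>n^{1/6}\}.$$

Both sets have size $O(n^{2/3})$. Approximate $(\bar v_J,|\bar v_{J^c}|)$ by a point $(\mathbf a,b)$ of a $\delta$-net of the unit sphere in $\mathbf R^J\times\mathbf R_+$. There are $e^{o(n)}$ choices of $(I,J,\mathbf a,b)$. For each of them define

$$F(Z)=\inf_{v,y}\sup_u\,\langle u,Z(\mathbf a+v)-y\rangle,$$

with the following ranges:

* $v$ is supported off $J$, with $|v|\le1$, $\|v\|_\infty\le n^{-1/3}$ and $\big||v|-b\big|\le\delta$;
* $y\in\mathcal K$, with $|y|\le L\sqrt n$ and $|y_i|\le n^{1/6}$ off $I$;
* $|u|\le1$, with $|u_i|\le n^{-1/4}$ off $I$.

Our supposition implies $F(Z)\le L\delta\sqrt n$ for one of the choices. We show that for each choice this has probability at most $Ce^{-cn}$.

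Let $Q$ be the coordinate projection onto $I^c$. Condition on the entries outside the block $I^c\times J^c$. Outside probability $Ce^{-n}$, their contribution to $Z(\mathbf a+v)$ has norm $O(\sqrt n)$, and we absorb it into $y$. The entries of $Quv^T$ are at most $n^{-7/12}=o(n^{-1/2})$. So Lemma 2 with $M=n$ replaces the block by a Gaussian one at a cost of $\delta\sqrt n$. By (7), it remains to bound from below

$$F^*=\inf_{v,y}\sup_u\Big[\langle u,Z\mathbf a-y\rangle+|v|\langle g,Qu\rangle+\langle u_I,Z_{I,J^c}v\rangle+|Qu|\langle h,v\rangle\Big].$$

All the estimates that follow hold outside probability $Ce^{-cn}$.

Append the row $h^T$ to $Z_{I,J^c}$. The resulting matrix has $o(n)$ rows, so its norm is at most $\sqrt N+\delta\sqrt n$. The last two terms of $F^*$ therefore sum to at least $-b\sqrt N-C\delta\sqrt n$. Also $|g|\le2\sqrt n$ and $|g_I|\le\delta\sqrt n$. With $x=Z\mathbf a+bg$, we get

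$$F^*\ge\inf_y\sup_u\langle u,x-y\rangle-b\sqrt N-C\delta\sqrt n. \tag{15}$$

The entries of $x$ are i.i.d., have variance 1, and are subgaussian uniformly in $(\mathbf a,b)$. By Lemma 1(b), we can couple $x$ coordinatewise with a standard Gaussian vector $g'$ so that $Ex_ig_i'\ge\cos\theta_b$. By concentration, $|x|^2/n$ and $|g'|^2/n$ are within $\delta$ of 1, and

$$\langle x,g'\rangle\ge n(\cos\theta_b-\delta),\qquad\sup_{t\in T}\langle g',t\rangle\le\big((1-\epsilon)\omega(\alpha)+\delta\big)\sqrt n.$$

By (2), $\arccos\omega(\alpha)\ge\theta_b+\varphi_b$. The triangle inequality for angles gives, for all $t\in T$,

$$\angle(x,t)\ge\angle(g',t)-\angle(g',x)\ge\varphi_b+\epsilon\,\omega(\alpha_0)-C\sqrt\delta.$$

Here $\sqrt n\sin\varphi_b=b\sqrt N$ and $\varphi_b\le\arcsin\sqrt{1-\alpha_0}<\pi/2$. So there is $c_1=c_1(\xi,\epsilon,\alpha_0)>0$ such that, for all small $\delta$,

$$\operatorname{dist}(x,\mathcal K)\ge b\sqrt N+2c_1\sqrt n.$$

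Let $\tilde x$ be $x$ with its entries clipped at $\pm n^{1/6}$. Bernstein's inequality gives $|x-\tilde x|\le\delta\sqrt n$. For admissible $y$, the vector $u=(\tilde x-y)/|\tilde x-y|$ has entries $O(n^{-1/3})$ off $I$, so it is admissible. By (15), $F^*\ge(2c_1-C\delta)\sqrt n$. For small $\delta$ this exceeds $(L+2)\delta\sqrt n$, as required. A union bound over the $e^{o(n)}$ choices gives $P(V\cap T\ne\emptyset)\le Ce^{-cn}$.

**Theorem 3 (Escape, Every codimension)** *Let $\xi$ be subgaussian with mean 0 and variance 1, and let $\epsilon\in(0,1)$. There are $c,C>0$ such that (3) holds for all $1\le m<n$ and all $T\subset S^{n-1}$.*

**Proof 3** For $m\le\alpha_0n$, use Theorem 2(a) and $\omega(\alpha)\le\sqrt\alpha$. The derivation above covers $m\ge\alpha_0n$. ∎

### 3.4. Sets that the null-space cannot avoid

We now show that the triangle inequality used above is attained. Let $m/n\to\alpha\in(0,1]$, and suppose $\omega=\omega(\alpha)<\sqrt\alpha$. Write $\mu_x$ for the empirical law of the entries of $x$. For $\epsilon>0$ put

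$$T^\epsilon=\{t\in S^{n-1}:\rho(\mu_{\sqrt nt})\le\omega+\epsilon\}.$$

For $t\in T^\epsilon$ we have $\langle g,t\rangle/\sqrt n\le\omega+\epsilon+W_2(\mu_g,\gamma)$. Hence $w(T^\epsilon)\le(\omega+\epsilon+o(1))\sqrt n$. We show that $V$ meets $T^\epsilon$ with probability tending to 1.

If $b=0$ attains the minimum in (2), as it does when $\alpha=1$, the normalized first column of $Z$ does this. Otherwise the minimum is attained at some $b\in(0,1)$ with $\theta_b>0$. Abbreviate

$$X=X_b,\quad\theta=\theta_b,\quad\varphi=\varphi_b,\quad\Theta=\theta+\varphi,\quad s=\sqrt{1-\alpha}.$$

Then $\cos\Theta=\omega$, $\sin\varphi=bs$ and $\sin\Theta>s$.

*The target law.* Let $\Phi$ be the normal distribution function, and let $\iota=\Phi'\circ\Phi^{-1}$, which is concave. The unique optimal Gaussian partner of $X$ is $S(X)$, where $S(x)=\Phi^{-1}\big(E\,\Phi(\frac{x-a\xi}b)\big)$. By Jensen's inequality,

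$$0<S'(x)=\frac1b\cdot\frac{E\,\iota(\Phi(\frac{x-a\xi}b))}{\iota(E\,\Phi(\frac{x-a\xi}b))}\le\frac1b.$$

Define

$$\lambda=\frac{\sin\varphi}{\sin\Theta}<b,\qquad\nu=\frac{\cos\varphi\sin\Theta}{\sin\theta}=1+\frac{\cos\Theta\sin\varphi}{\sin\theta},$$

$$f(x)=\nu\,(x-\lambda S(x)),\qquad r(x)=x-f(x)=\frac{bs}{\sin\theta}\big(S(x)\cos\varphi-x\cos\Theta\big).$$

In the plane of $L^2$ spanned by $S(X)$ and $X$, put $S(X)$ at angle 0 and $X$ at angle $\theta$. Then $f(X)$ is the projection of $X$ onto the ray at angle $\Theta$. Since $\lambda<b$, the function $f$ is increasing and Lipschitz. So $S(X)$ is also the optimal partner of $f(X)$, and

$$\|f(X)\|_2=\cos\varphi,\qquad\rho(f(X))=\omega\cos\varphi,\qquad E\,r(X)^2=b^2s^2. \tag{16}$$

*A contraction estimate.* We claim that

$$E\,r'(X)^2<s^2. \tag{17}$$

As a function of independent variables $(a,b)$, the quantity $\rho(a\xi+b\gamma)$ is the support function of the compact convex set of pairs $(E\xi\gamma',E\gamma\gamma')$ over all couplings. The maximizer $\gamma'=S(X)$ is unique. So this function is differentiable, with gradient $(E\xi S(X),\,bES'(X))$. Along $a=\sqrt{1-b^2}$ this gives $dR_b/db=b(ES'(X)-\cos\theta)/a^2$.

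Stationarity of $\theta_b+\varphi_b$ means $dR_b/db=s\sin\theta/\cos\varphi$. Substituting,

$$Er'(X)=\frac s{\sin\theta}\big(a^2s\sin\theta+b\cos\varphi\cos\theta-b\cos\Theta\big)=s^2.$$

Thus $p=f'(X)\in(0,\nu)$ has mean $\alpha$. Gaussian integration by parts, applied to $S^{-1}$, gives $E[1/S'(X)]=\cos\theta$. Hence

$$E\frac p{\nu-p}=\frac{\cos\theta}\lambda-1=\frac{\omega^2}{\nu-1}.$$

By Cauchy–Schwarz, $\alpha^2\le\frac{\omega^2}{\nu-1}\,E[p(\nu-p)]$. Since $\omega^2<\alpha$, this gives

$$Ep^2\le\nu\alpha-(\nu-1)\alpha^2/\omega^2<\alpha.$$

Therefore $Er'(X)^2=1-2\alpha+Ep^2<1-\alpha$, which is (17).

*Realizing the law.* Write $Z=[z,Z']$, and first replace $Z'$ by a Gaussian matrix $G$. We use a message passing iteration. Such iterations were used to construct projections of Gaussian data in [17], and the convergence argument goes back to [6]. Start from an independent $v^0$ with $N(0,b^2/(s^2n))$ entries, and set

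$$x^j=az+Gv^j+r(x^{j-1}),\qquad v^{j+1}=-\frac1{s^2n}\Big(G^Tr(x^j)-v^j\sum_ir'(x_i^j)\Big).$$

Here $r$ acts entrywise, and the term $r(x^{-1})$ is omitted.

We apply the state evolution theorem for Lipschitz nonlinearities ([4, Lemma 1], see also [5]). By (16) the variances are stationary, and the theorem states the following for each fixed $j$, with convergence in $W_2$ in probability.

* The empirical law of $\sqrt n\,v^j$ converges to $N(0,b^2/s^2)$.
* The empirical law of $(x_i^j,x_i^{j+1})$ converges to that of $(a\xi+b\gamma_1,a\xi+b\gamma_2)$. Here $\gamma_1,\gamma_2$ are jointly normal, standard and independent of $\xi$, with some correlation $\kappa_j$.
* $\kappa_{j+1}=H(\kappa_j)$, where $H(\kappa)=E[r(a\xi+b\gamma_1)r(a\xi+b\gamma_2)]/(b^2s^2)$ at correlation $\kappa$.

By (16), $H(1)=1$. By (17), $|H'|\le Er'(X)^2/s^2<1$. So $\kappa_j\to1$.

Fix $\delta>0$. For a large fixed $j$, with probability tending to 1, the empirical law of $az+Gv^{j+1}=x^{j+1}-r(x^j)$ is within $\delta$ of the law of $f(X)$. Moreover $|v^{j+1}|\to b<1$, and clipping $v^{j+1}$ at $\pm n^{-1/3}$ changes it by $o(1)$ in norm.

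Consider $F(Z')=\inf_{v,y}\sup_u\langle u,az+Z'v-y\rangle$ with the ranges

$$|v|\le1,\ \ \|v\|_\infty\le n^{-1/3};\qquad W_2(\mu_y,f(X))\le2\delta;\qquad|u|\le1,\ \ \|u\|_\infty\le n^{-1/4}.$$

We have shown that $F(G)=0$ with probability tending to 1. Lemma 2, applied conditionally on $z$, gives $F(Z')\le\delta\sqrt n$ with probability tending to 1.

The supremum of $\langle u,d\rangle$ over admissible $u$ equals $\min\{|d_1|+n^{-1/4}\|d_2\|_1:d=d_1+d_2\}$. So there is $x\in V$ with $|x|=O(\sqrt n)$ whose empirical law is that of $f(X)+D_1+D_2$, where

$$\|D_1\|_2\le4\delta,\qquad\|D_2\|_1=o(1),\qquad\|D_2\|_2=O(1).$$

By truncation, $E[D_2Y]=o(1)$ for any $Y$ with a fixed square-integrable law, uniformly over couplings. Take $Y=\gamma'$ and $Y=f(X)$, and use (16):

$$\rho(\mu_x)\le\omega\cos\varphi+4\delta+o(1),\qquad|x|/\sqrt n\ge\cos\varphi-4\delta-o(1).$$

For small $\delta$ it follows that $x/|x|\in T^\epsilon$.

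**Theorem 4 (Sharpness)** *Let $m<n$ with $m\to\infty$, and let $m/n$ converge. There are deterministic sets $T\subset S^{n-1}$ with $w(T)\le(1+o(1))\,\omega(m/n)\sqrt n$ and $P(V\cap T\ne\emptyset)\to1$.*

**Proof 4** Let $\alpha$ be the limit. If $\omega(\alpha)<\sqrt\alpha$, take $T^\epsilon$ with $\epsilon\to0$ slowly. Otherwise take the unit sphere of an $(m+1)$-dimensional subspace. Its width is at most $\sqrt{m+1}$, and it meets $V$ whenever $Z$ has full rank. When $\alpha=0$, Lemma 1(c) gives $\omega(m/n)\sqrt n=\sqrt m$ eventually. ∎

### 3.5. Bernoulli null-space

Let $\xi=\pm1$ with equal probabilities. Then $\rho_0:=\rho(\xi)=\sqrt{2/\pi}$. Put $\sigma^2=1-2/\pi$ and $q=\sqrt{1-\sigma^2b^2}$. The equality $\omega(2/\pi)=\rho_0$ is equivalent to

$$R_b\ge R_b^*:=\cos\big(\arcsin\sigma-\arcsin(b\sigma)\big)=\rho_0q+\sigma^2b\qquad(0\le b\le1). \tag{18}$$

*The range $b^2\le0.32$.* Let $D$ be the distribution function of $|\gamma'|$. Take $\xi=\operatorname{sign}\gamma'$ and $\gamma=\xi\,\Phi^{-1}(D(|\gamma'|))$. Then $\gamma$ is standard normal and independent of $\xi$. So $R_b\ge a\rho_0+b\kappa$, where

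$$\kappa=E[\gamma\gamma']=\int_0^\infty\iota(D(t))\,dt\ge\frac4{\sqrt{2\pi}}\int_0^\infty D(1-D)\,dt=\frac{4(\sqrt2-1)}\pi.$$

The inequality is $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$, which follows by comparing the Gaussian measure of a square with that of its inscribed disc. The last integral equals $E\max(|\gamma_1|,|\gamma_2|)-E|\gamma_1|=(\sqrt2-1)\rho_0$ for independent $\gamma_1,\gamma_2$.

Since $q^2-a^2=\rho_0^2b^2$, (18) follows once $\kappa-\sigma^2\ge\rho_0^3b/(a+q)$. The left side exceeds $0.1639$. The right side increases with $b$ and is below $0.1629$ at $b^2=0.32$.

*The range $t:=a^2\le0.68$.* By Mehler's formula,

$$\chi(t):=\sum_{j=4,6,\dots}\frac{t^j\,\mathrm{He}_j(1)^2}{j!}=\frac{e^{t/(1+t)}+e^{-t/(1-t)}}{2\sqrt{1-t^2}}-1.$$

The first term of the series is $t^4/6$. So (8) gives $2(1-R_b)\le t^4/18+\frac23\chi(t)$, and this bound divided by $t^4$ increases with $t$. On the other hand,

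$$\frac{2(1-R_b^*)}{t^4}=\frac{\sigma^2(1-b)^2+(q-\rho_0)^2}{t^4}=\frac{\sigma^2}{t^2(1+\sqrt{1-t})^2}+\frac{\sigma^4}{t^2(q+\rho_0)^2}$$

decreases on $0<t<8/9$. It therefore suffices to check $t=0.68$. There $t^4/18+\frac23\chi(t)<0.082$, while $2(1-R_b^*)>0.088$. This proves (18).

**Theorem 5 (Critical width, Null-bernoulli)** *For symmetric $\pm1$ entries, $\alpha_\xi=2/\pi$ and $\omega(\alpha)=\min\{\sqrt\alpha,\sqrt{2/\pi}\}$. Hence Theorems 3 and 4 hold with critical width $\min\{\sqrt m,\sqrt{2n/\pi}\}$.*

**Proof 5** By (18) and Lemma 1(c), $\omega(\alpha)=\sqrt\alpha$ for $\alpha\le2/\pi$. By Lemma 1(a), $\omega$ is nondecreasing and at most $\rho_0$. ∎

### 3.6. Thresholds for $\ell_1$ optimization

**Theorem 6 (Weak and strong thresholds, Subgaussian null-space)** *Let $\ker A=V$, with $\xi$ subgaussian of mean 0 and variance 1.*

*(a) Let $k\ge1$ with $k/n\to0$, and let $x$ be a fixed vector with exactly $k$ nonzero entries. For each $\epsilon>0$, the probability that $x$ is the unique solution of (1) tends to 1 if $m\ge(2+\epsilon)k\log(n/k)$, and to 0 if $m\le(2-\epsilon)k\log(n/k)$.*

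*(b) Let $m/n\to\alpha$ and $k/n\to\beta\in(0,1)$, with $\psi(\beta)<\min\{\alpha,\alpha_\xi\}$. Then (1) recovers all $k$-sparse vectors outside an event of probability exponentially small in $n$.*

*(c) For all $1\le m<n$, with probability at least $1-Ce^{-cm}$,*

$$|v|\le C\sqrt{\frac{\log(en/m)}m}\;\|v\|_1\qquad\text{for all }v\in V,$$

*and (1) recovers all vectors of sparsity at most $cm/\log(en/m)$.*

**Proof 6** Part (a) follows from Theorems 1 and 2, (4), and monotonicity in $m$. Lemma 1 gives $\omega(\alpha)^2\ge\min\{\alpha,\alpha_\xi\}\ge\alpha_\xi\alpha$. Part (b) then follows from Theorem 3 and (5).

For (c), put $k=cm/\log(en/m)$ with $c$ small. If $k<1$, the claim follows from $|v|\le\|v\|_1$. Otherwise the set in (6) has squared width at most $\alpha_\xi m/4$, and $V$ misses it by Theorem 3. ∎

For Bernoulli entries and $\alpha\le2/\pi$, the condition in (b) is the Gaussian condition $\psi(\beta)<\alpha$ of [23]. Some restriction on $\alpha$ is needed even for this particular set. The entries of a sum of six columns have absolute values $6,4,2$ with probabilities $2/64,12/64,30/64$. So its largest $7n/32$ entries carry asymptotically half of its $\ell_1$ norm. Strong recovery therefore fails for $\beta>7/32$, although $\psi(\beta)<1$ for all $\beta<0.239$.

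## 4. CONCLUSION

We found the exact worst-case width at which a null-space with an i.i.d. subgaussian basis stops avoiding subsets of the sphere. It agrees with Gordon's value for all codimensions $m\to\infty$ up to $\alpha_\xi n$, and is strictly smaller at larger proportions. For the Bernoulli null-spaces of [22] the change occurs at $m=2n/\pi$. Below that point, every threshold derived from Gordon's escape theorem carries over with the same leading constant. A particular set may still be avoided at a larger width, and we have not determined the exact strong $\ell_1$ threshold.
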